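\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\done{\hspace*{\fill} \rule{1.8mm}{2.5mm}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Analysis of Buffer Starvation under Poisson Arrivals by Averaging the Last Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the starvation formula of Xu et al. A finite file is played from an unlimited M/M/1 buffer, and the player prefetches a fixed number of packets before it starts or resumes. The original proof relies on the Ballot theorem. We instead compute the mean of a single variable, the last step of a random walk. Paths that emptied the buffer earlier contribute zero in total to this mean, and what remains is the required probability. The argument uses no path bijection, induction or martingale. It also gives the whole distribution of the number of starvations: the probability of at least $j$ starvations equals the probability of at least one when the threshold is multiplied by $j$. Two explicit sums thus replace the original product of matrices. With Poisson arrivals, the proof extends to constant playback rate and to any independent and identically distributed (i.i.d.) service times.
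\end{abstract}

\section{Introduction}

A media player stalls when its buffer runs out of packets before the end of the file. Such an event is called a starvation. To make it rare, the player collects $x_1$ packets before playing, and does so again after each stall. Choosing $x_1$ requires knowing how many starvations a file of $N$ packets will suffer.

Xu et al. \cite{Xu} answer this question for the M/M/1 queue. Their Theorem 1 expresses the starvation probability as an explicit sum. Its proof reverses time and invokes the Ballot theorem, which carries the combinatorial work. They then cut a sample path at every starvation, and obtain the probability of $j$ starvations as a product of two vectors and $j-1$ matrices of size $N\times N$. For the M/D/1 queue they repeat the analysis with a second Ballot theorem, due to Tak\'acs.

Our goal is to prove these results from one elementary fact: \emph{if interchangeable terms have a given sum, each has an equal share of it on average}. Let the buffer level evolve freely for $n$ steps from $x_1$, and suppose that it ends at zero. The last step then removes $x_1/n$ packets on average. If the level was already zero at an earlier time, the steps since that time add up to zero, so the last one removes nothing on average. Otherwise it removes exactly one packet. The second case therefore has conditional probability $x_1/n$.

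The contributions are the following. All of them assume Poisson arrivals and an unlimited buffer.
\begin{itemize}
\item We turn the preceding paragraph into a self-contained proof of \cite[Theorem 1]{Xu}, for every file size, threshold and traffic intensity.
\item We obtain the distribution of the number of starvations from the same computation, with $jx_1$ in place of $x_1$.
\item We cover the M/D/1 queue, and general i.i.d. service times, with no further tool.
\end{itemize}

Section \ref{sec:related} reviews the known proofs. Section \ref{sec:main} contains our analysis. Section \ref{sec:examples} illustrates it on two small cases, and Section \ref{sec:conclusion} concludes. The Appendix recovers the matrix form used in \cite{Xu}.

\section{Related Work}
\label{sec:related}

The starvation formula is an instance of the classical hitting time theorem, or Kemperman's formula \cite{Kemperman}, which is a time-reversed form of the Ballot theorem \cite{Takacs}. That statement is our Lemma \ref{lemma:hit}. Its short proofs fall into four families; Renault \cite{Renault} surveys several of them.

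The first two families transform paths. The reflection proof \cite[Ch.~III]{Feller} maps the unwanted paths bijectively onto another set of paths, and simplifies a difference of binomial coefficients. A variant shows by reflection that, among the counts containing a tie, the first vote goes to either candidate equally often \cite[Problem 22]{Mosteller}. Both versions need steps $\pm1$, so they do not cover the M/D/1 queue. The cycle lemma of Dvoretzky and Motzkin \cite{DM} allows larger steps. It requires a separate argument to count the admissible rotations of a path; see Curien \cite[Sec.~3.2]{Curien}.

The other two families use the equal-share fact, and we take this idea from them. Van der Hofstad and Keane \cite{HK} combine it with conditioning on the first step and an induction on time, carried out for all levels at once. This induction is the proof chosen in the 2026 notes of Denisov and Wachtel \cite[Prop.~3.1]{DW}. The martingale proof \cite[Sec.~4.7]{Durrett} uses the same fact to show that running averages form a backward martingale, and then applies optional stopping. These two proofs and the first-vote argument are the closest to ours. Remark 1 states the relation precisely.

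On the queueing side, the number of services in an M/D/1 busy period has the Borel--Tanner distribution \cite{Tanner}. It is also classical that first passage times add up over successive levels, see e.g. \cite[Sec.~2]{DW}. This additivity is behind our formula for $j$ starvations. It is not exploited in \cite{Xu}, and the later analysis of Ye et al. \cite{Ye} keeps the matrix product.

Our treatment differs from these works in two respects: i) the equal-share fact is applied directly to the last step, after which no induction or stopping theorem is needed; ii) all starvations are read from one random walk.

\section{Starvation Analysis Using the Last Step}
\label{sec:main}

This section treats the M/M/1 queue first, and then other service times.

\subsection{System Description}

The model is that of \cite{Xu}. The $N$ packets of a file reach an initially empty, unlimited buffer according to a Poisson process of rate $\lambda>0$. They are served in order, and each stays in the buffer until its service ends. Service times are i.i.d. exponential with rate $\mu>0$, independent of the arrivals.

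Playback starts once $x_1$ packets are present, where $1\le x_1\le N$. A \emph{starvation} occurs when the departure of a packet $k\le N-1$ leaves the buffer empty. The player then waits for $x_1$ new packets, or for the rest of the file if fewer remain.

We may let the arrivals continue forever, so that every prefetch collects exactly $x_1$ packets, provided that we count starvations only at packets $k\le N-1$. Indeed, the two systems agree until packet $N$ arrives. Afterwards, in both systems, packet $N$ is in the buffer whenever an earlier packet departs.

\subsection{A Packet Level Model}

We write
\[
\rho=\frac{\lambda}{\mu},\qquad p=\frac{\lambda}{\lambda+\mu},\qquad q=1-p .
\]
List the arrivals and departures that occur during playback, leaving out the arrivals during prefetching. Set $X_i=1$ if the $i$th listed event is a departure, and $X_i=-1$ if it is an arrival. By memorylessness, the $X_i$ are i.i.d. with $\PP(X_i=1)=q$. Define
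\[
W_n=X_1+\cdots+X_n,\qquad \tau_y=\min\{n: W_n=y\},
\]
with $W_0=0$ and $\min\emptyset=\infty$. The notation $\EE[X;B]$ stands for $\EE[X\mathbf{1}_B]$.

\begin{lemma}
\label{lemma:hit}
For any i.i.d. integer steps $X_i\le 1$ and any integers $n,y\ge1$,
\[
\PP(\tau_y=n)=\frac{y}{n}\,\PP(W_n=y).
\]
\end{lemma}

\noindent\textbf{Proof:} The event $\{W_n=y\}$ is symmetric in $X_1,\dots,X_n$, and on it these steps are bounded and sum to $y$. Hence
\begin{align}
\frac{y}{n}\,\PP(W_n=y)&=\EE[X_n;\,W_n=y]\nonumber\\
&=\sum_{m=1}^{n}\EE[X_n;\,\tau_y=m,\ W_n=y].
\label{eq:key}
\end{align}
For $m<n$, the event $\{\tau_y=m,\ W_n=y\}$ is symmetric in $X_{m+1},\dots,X_n$, and on it these steps sum to $0$. So the $m$th term is $0$. The term $m=n$ equals $\PP(\tau_y=n)$, because a walk that rises by at most one first reaches $y$ by a step $+1$. \done

\medskip
For $k\ge y\ge1$, the walk is at $y$ after $k$ departures exactly when $k-y$ arrivals have been listed, which makes $2k-y$ steps. Since $\PP(W_{2k-y}=y)$ is a binomial probability, Lemma \ref{lemma:hit} shows that the walk first reaches $y$ at the departure of packet $k$ with probability
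\begin{equation}
f_y(k)=\frac{y}{2k-y}\binom{2k-y}{k-y}p^{k-y}q^{k}.
\label{eq:f}
\end{equation}
For $k<y$ this probability is $f_y(k)=0$.

\begin{theorem}[Xu et al.]
\label{theorem:one}
In the M/M/1 model with file size $N$ and threshold $x_1$, at least one starvation occurs with probability
\[
P_s=\sum_{k=x_1}^{N-1}\frac{x_1}{2k-x_1}\binom{2k-x_1}{k-x_1}p^{k-x_1}(1-p)^{k}.
\]
\end{theorem}

\noindent\textbf{Proof:} Until it first empties, the buffer holds $x_1-W_n$ packets after step $n$. It therefore first empties at step $\tau_{x_1}$. Sum \eqref{eq:f} with $y=x_1$ over $k\le N-1$. \done

\medskip
We turn to the number $S$ of starvations, and write $P_s(j)=\PP(S=j)$. Put $F(0)=1$ and
\begin{equation}
F(y)=\sum_{k=y}^{N-1}f_y(k),\qquad y\ge1,
\label{eq:F}
\end{equation}
where an empty sum is zero. Thus $P_s=F(x_1)$.

\begin{theorem}
\label{theorem:all}
In the same model, $\PP(S\ge j)=F(jx_1)$ for every $j\ge0$. Consequently,
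\begin{equation}
P_s(j)=F(jx_1)-F\big((j+1)x_1\big).
\label{eq:dist}
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} The case $j=0$ is trivial, so let $j\ge1$. In the $j$th playback period, $jx_1$ packets have been prefetched in total, and the buffer holds $jx_1-W_n$ packets after step $n$. In earlier periods $W_n\le(j-1)x_1$, as the buffer level is nonnegative. So the buffer empties for the $j$th time at step $\tau_{jx_1}$, and never does so if $\tau_{jx_1}=\infty$. Sum \eqref{eq:f} with $y=jx_1$ over $k\le N-1$. \done

\medskip
With $J=\lfloor (N-1)/x_1\rfloor$, the probability generating function of $S$ is therefore
\begin{equation}
G(z)=1+(z-1)\sum_{j=1}^{J}F(jx_1)\,z^{j-1}.
\label{eq:pgf}
\end{equation}
These expressions are cheap to evaluate. We have $f_y(y)=q^y$ and, for $k\ge y$,
\[
\frac{f_y(k+1)}{f_y(k)}=pq\,\frac{(2k-y)(2k-y+1)}{(k+1)(k+1-y)} .
\]
Each $P_s(j)$ thus takes $O(N)$ arithmetic operations, with no approximation. The evaluation in \cite{Xu} takes $O(N^2)$ operations for each matrix in the product.

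\medskip
\noindent\textbf{Remark 1:} We compare \eqref{eq:key} with the closest proofs. Its first line also appears in the induction of \cite{HK,DW}. That proof further needs a base case, a recursion linking different levels, and an algebraic cancellation. Here $n$ and $y$ stay fixed, and the reasoning of the first line is simply repeated with sum $0$.

Given $W_n=y$, the conditional mean of $X_n$ after $m<n$ steps is $(y-W_m)/(n-m)$. Up to time reversal, this is the martingale of \cite{Durrett}. Equation \eqref{eq:key} can be viewed as that proof reduced to its terminal variable. There is then no martingale property to verify and no optional stopping theorem to invoke.

For steps $\pm1$, the vanishing of the terms $m<n$ is the first-vote statement of \cite{Mosteller} read backwards. Averaging proves it without constructing a pairing of paths, and remains valid for larger downward steps.

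\medskip
\noindent\textbf{Asymptotic Property:}

As $N\to\infty$, $F(y)$ increases to $\PP(\tau_y<\infty)$. By the gambler's ruin formula \cite[Ch.~XIV]{Feller}, a walk with steps $+1$ and $-1$ of probabilities $q$ and $p$ ever reaches $y\ge1$ with probability $\min\{1,(q/p)^y\}$. Hence, for fixed $j$ and $x_1$,
\[
\lim_{N\to\infty}\PP(S\ge j)=\min\{1,\rho^{-jx_1}\}.
\]
For $\rho>1$ the limit of $P_s$ is $\exp(-x_1\ln\rho)$. The value in \cite[eq.~(8)]{Xu} equals $\exp(-x_1\sinh(\ln\rho))$. It comes from a Gaussian approximation and is not the exact limit.

\subsection{Extension to Discrete-time Systems}

At a constant playback rate, each service lasts one slot of length $d$, and slots are counted from the moment playback starts or resumes. This is the M/D/1 model of \cite{Xu}. General service times take no more work. Let $A_i$ be the number of arrivals during the service of packet $i$, in the system where arrivals continue forever.

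\begin{theorem}
\label{theorem:general}
Suppose that the arrivals are Poisson with rate $\lambda$, and that the service times are positive, i.i.d. and independent of the arrivals. Then Theorem \ref{theorem:all} and \eqref{eq:pgf} hold with $F$ defined by \eqref{eq:F} and
\[
f_y(k)=\frac{y}{k}\,\PP(A_1+\cdots+A_k=k-y).
\]
In particular, for the M/D/1 queue and $j\ge1$,
\begin{equation}
\PP(S\ge j)=\sum_{k=jx_1}^{N-1}\frac{jx_1}{k}\,
\frac{(\lambda kd)^{k-jx_1}}{(k-jx_1)!}\,e^{-\lambda kd}.
\label{eq:md1}
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} Take one step per service, $X_i=1-A_i\le1$. When a service starts, its length and the future arrivals are independent of each other and of the past. Hence the $X_i$ are i.i.d. If packet $k$ departs in the $j$th playback period, it leaves $jx_1-W_k$ packets behind. As in Theorem \ref{theorem:all}, the buffer empties for the $j$th time at the departure of packet $\tau_{jx_1}$. Lemma \ref{lemma:hit} gives $\PP(\tau_y=k)=f_y(k)$, and we sum over $k\le N-1$. For constant service time $d$, the sum $A_1+\cdots+A_k$ is Poisson with mean $\lambda kd$. \done

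\medskip
The case $j=1$ of \eqref{eq:md1} is \cite[eq.~(14)]{Xu}.

\section{Numerical Examples}
\label{sec:examples}

\subsection{Cancellation of the Last Step}

Take $y=1$ and $n=4$, and consider the four orderings of the steps $1,1,1,-2$. Three of them reach level $1$ early:
\[
(1,-2,1,1),\quad (1,1,-2,1),\quad (1,1,1,-2).
\]
Their last steps $1$, $1$ and $-2$ add up to zero, although no two of them cancel. The remaining ordering $(-2,1,1,1)$ first reaches level $1$ at time $4$. Its share is $1/4=y/n$.

\subsection{Starvation of a Short File}

Take the M/M/1 model with $N=4$, $x_1=1$ and $\rho=1$. Then $F(1)=11/16$, $F(2)=3/8$ and $F(3)=1/8$. By \eqref{eq:dist}, the probabilities of $0,1,2,3$ starvations are $5/16$, $5/16$, $1/4$ and $1/8$. The product form \eqref{eq:matrix} in the Appendix gives the same values for $j=1,2,3$.

\section{Conclusion and Discussion}
\label{sec:conclusion}

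The M/M/1 and M/D/1 starvation distributions of \cite{Xu} both follow from the single computation \eqref{eq:key}. It replaces the two Ballot theorems used there, and applying it at level $jx_1$ removes the matrix product. The computation needs interchangeable steps, so it does not address the ON/OFF arrivals that \cite{Xu} treats by a separate recursive algorithm. Nor does it reprove Tak\'acs' theorem under merely cyclic symmetry, a generality that the starvation results do not use.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|l|}
\hline \textbf{Notation} & \textbf{Meaning}\\
\hline $N$, $x_1$ & File size and prefetching threshold\\
\hline $p$, $q$ & Probabilities of an arrival step and a departure step\\
\hline $X_i$, $W_n$ & Net removal of packets in step $i$, and in $n$ steps\\
\hline $\tau_y$ & First $n$ with $W_n=y$\\
\hline $f_y(k)$ & Probability of first reaching $y$ as packet $k$ departs\\
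\hline $F(y)$ & Sum of $f_y(k)$ over $k\le N-1$\\
\hline $S$, $P_s(j)$ & Number of starvations, and $\PP(S=j)$\\
\hline
\end{tabular}
\caption{Summary of notation}
\end{table}

\section*{Appendix}

\subsection*{Recovering the Matrix Form}

We check that \eqref{eq:dist} is the quantity computed in \cite[eqs.~(4) and (6)]{Xu}. Write $f=f_{x_1}$ and $k_0=0$. Each time the buffer empties, the later steps are independent of the past and have their original law. So, for $j\ge1$,
\begin{equation}
P_s(j)=\sum_{0<k_1<\cdots<k_j<N}u(k_j)\prod_{l=1}^{j}f(k_l-k_{l-1}),
\label{eq:matrix}
\end{equation}
where $k_l$ is the packet whose departure causes the $l$th starvation, and
\[
u(k)=1-\sum_{m=x_1}^{N-k-1}f(m)
\]
is the probability that no further starvation follows one at packet $k$. In the notation of \cite{Xu}, the factors $f(k_1)$, $f(k_{l+1}-k_l)$ and $u(k_j)$ are $P_{\mathcal{E}(k_1)}$, $P_{\mathcal{S}_l(k_l,k_{l+1})}$ and $P_{\mathcal{U}_j(k_j)}$. The additional index restrictions imposed there remove only zero terms, because $f(m)=0$ for $m<x_1$. The same identification holds for the M/D/1 queue.

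\end{document}
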